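# When Does Investment Rise with Productivity? Sharp Conditions for Monotone Controls in Growth Models with Markov Shocks

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask when optimal investment increases with productivity in the one-sector growth model with bounded Markov shocks. For arbitrary stochastically increasing shocks, it suffices that relative risk aversion be at most one and that the capital elasticity of resources be nondecreasing in capital and in the shock. The technology may be nonsmooth and nonconcave. For CRRA utility and unbounded neoclassical Hicks-neutral technologies, these conditions are also necessary. For CRRA utility, Cobb–Douglas production, any depreciation rate and AR(1) log productivity, we compute a critical investment share above which investment rises with productivity. It depends only on the capital share, persistence and risk aversion. If risk aversion exceeds one and this share is positive, no smaller share works for all depreciation rates and innovation laws. Under full depreciation, we find exactly when investment is monotone at all states for all bounded innovation laws.

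# 1 Introduction

Monotone investment rules have been central to stochastic growth theory from Brock and Mirman [3] onward. With iid shocks they are easy to obtain, because a good shock only adds to current resources. A persistent shock is also good news about the future, and good news can be a reason to save less.

Morand, Reffett and Tarafdar ([15], Section 5.1) use nonsmooth envelope theorems to sign the net effect. They remove a lattice restriction imposed by Hopenhayn and Prescott [11], and retain the curvature condition

$$u''f_kf_z+u'f_{kz}\ge 0 \tag{1.0.1}$$

on utility $u$ and technology $f$. This condition fails at every state of the textbook model with logarithmic utility (Proposition 1). We therefore ask what should replace it: *how strong can the news effect be, and when is it sure to be outweighed by the rise in current output?*

If the shock process is only known to be stochastically increasing, the answer is a condition on two elasticities. Investment is monotone if relative risk aversion is at most one and $kf_k/f$ is nondecreasing in $(k,z)$ (Theorem 2). For constant relative risk aversion (CRRA) and unbounded neoclassical Hicks-neutral technologies, nothing weaker will do (Theorem 3).

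Our main results concern the standard real business cycle model with fixed labor. Utility is CRRA with coefficient $\sigma$, output is $e^zk^\alpha$, capital depreciates at rate $\delta$, and $z'=\rho z+\varepsilon$ with $0<\rho<1$ and bounded iid innovations. A scalar recursion defines a number $s^*=s^*(\alpha,\rho,\sigma)$ with the following properties.

- Investment rises with productivity wherever its share of output exceeds $s^*$. This holds for every discount factor, depreciation rate and innovation law, at any distance from the steady state (Theorem 6, Corollary 7).
- If $\sigma>1$ and $s^*>0$, that statement is false for every smaller threshold (Theorem 9).

For $\alpha=0.36$ and $\rho=0.95$, we have $s^*<0$ when $0.56\le\sigma\le3$, and $s^*<0.234$ for all $\sigma\ge1$.

When $\delta=1$, investment is monotone at all states and for all bounded innovation laws if and only if $\rho H(\sigma-1)\le\sigma$ (Theorem 10). Here

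$$H=\max_{N\ge1}H_N,\qquad H_N=\sum_{j=1}^N\rho^{N-j}\alpha^{j-1}, \tag{1.0.2}$$

is the peak response of log output to a unit innovation when saving rates are held fixed.

# 2 Existing Literature

Monotonicity in capital does not require a concave technology; see Dechert and Nishimura [6] and Amir, Mirman and Perkins [1]. Monotonicity in a correlated shock was studied by Donaldson and Mehra [7] under additional restrictions on preferences and technology. The arguments of [11] and [15] show that the value function is supermodular, and Light [13] uses related complementarity methods for general decision processes. Gordon and Qiu [10] show how much monotonicity in the shock is worth in computation. Foss, Shneer, Thomas and Worrall [9] regard the known sufficient conditions as restrictive, and prove stochastic stability without this property.

That unit risk aversion separates income and substitution effects on saving is classical. Roy and Zilcha [18] sign the effect of news about next period's iid shock, using risk aversion and the elasticity of the marginal product. Light [12] uses risk aversion at most one to show that savings rise with the interest rate in an income fluctuation problem. These are the closest antecedents of Theorem 2. Campbell [4] analyzes the roles of persistence and intertemporal substitution by log-linearization. We know of no earlier sharp global threshold.

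For $\sigma>1$ the value function can be submodular, so we bound its cross derivative instead of signing it. Propagating inequalities between derivatives through the Bellman operator is an idea found in Neave [16] and Carroll and Kimball [5]. One step of our argument is the additivity of risk tolerance (Wilson [21]). Our counterexamples use rare disasters that dominate expected marginal utility, in the spirit of Rietz [17].

Section 3 describes the model. Section 4 contains the results, and Section 5 applies them. The appendix collects terminology.

# 3 Stochastic Growth with Markov Shocks

Resources $y=f(k,z)$, which include undepreciated capital, are divided between consumption $c$ and next period's capital $x$. The Bellman equation is

$$V(k,z)=\max_{0\le x\le f(k,z)}\{u(f(k,z)-x)+G(x,z)\},\qquad G(x,z)=\beta\int V(x,z')\,Q(z,dz'). \tag{3.0.1}$$

Two assumptions are in force throughout.

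*Assumption 1: $0<\beta<1$. The function $u$ is $C^2$ on $(0,\infty)$, $u'>0$, and $R(c)=-cu''(c)/u'(c)$ satisfies $0<\sigma_0\le R(c)\le\sigma<\infty$. We set $u(0)=u(0+)\ge-\infty$.*

*Assumption 2: The shock space $Z\subset\mathbf R$ is compact, and $Q$ is Feller and stochastically increasing. The function $f$ is continuous, $f(0,z)=0$, and $f$ is strictly increasing in each argument for $k>0$. For each $z$, $f(k,z)/k\to\infty$ as $k\to0$, and $f(k,z)<k$ for large $k$.*

In the CRRA case, $R\equiv\sigma$. Let $V_n$ be the Bellman iterates from $V_0=0$, and write

$$G_n(x,z)=\beta\int V_{n-1}(x,z')\,Q(z,dz'),\qquad W_n(y,z)=\max_{0\le x\le y}\{u(y-x)+G_n(x,z)\}.$$

Thus $V_n(k,z)=W_n(f(k,z),z)$.

We use the following standard result ([19], [8]). Suppose a discounted program has a compact action space, weakly continuous transitions, and an upper semicontinuous reward that is bounded above. Then value iteration from zero converges pointwise to the value function. That function is upper semicontinuous and solves the Bellman equation, whose maximizers are the optimal actions.

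This applies on $[0,K]\times Z$ for large $K$, with the saving rate as the action. Saving half of resources keeps consumption bounded away from zero. Hence $V_n(k,\cdot)$ is bounded uniformly in $n$ for each $k>0$, and $G_n\to G$ for $x>0$.

If $f(\cdot,z)$ is smooth and strictly concave, then $V(\cdot,z)$ is strictly concave, the optimal policy $x(k,z)$ is unique and interior, and $V_k=u'(c)f_k$ ([14], [2]).

## 3.1 The Curvature Condition

**Proposition 1** *Let $f$ be $C^2$ for $k>0$.*

*(i) At a state where $f_kf_z>0$, condition (1.0.1) cannot hold for all feasible $c>0$.*

*(ii) If $f=e^zk^\alpha+(1-\delta)k$ with $0<\alpha<1$ and $0<\delta\le1$, and $R\ge1$, then (1.0.1) fails at every state with $k>0$, even at the optimal $c$.*

**Proof.** In (i), the condition would bound $-u''/u'$ near zero, so $u'(0+)$ would be finite. But $R\ge\sigma_0$ gives $u'(0+)=\infty$. In (ii), the condition reads $c\ge R(c)\,[e^zk^\alpha+(1-\delta)k/\alpha]$. The right side is at least $f(k,z)$, and $c<f(k,z)$. ■

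# 4 Monotone Controls

## 4.1 Arbitrary Markov Shocks

Let $\mathcal G$ be the class of functions $v:(0,\infty)\times Z\to\mathbf R$ such that $v(e^\xi,z)$ is nondecreasing and convex in $\xi$, and supermodular in $(\xi,z)$. For $v$ locally Lipschitz in $k$ with right derivative $v_k^+$, this says that $kv_k^+$ is nonnegative and nondecreasing in $(k,z)$. In particular, $\log f\in\mathcal G$ says that the capital elasticity of resources is nondecreasing in both arguments.

**Theorem 2** *If $R\le1$ and $\log f\in\mathcal G$, then $V\in\mathcal G$, and every optimal policy is nondecreasing in $(k,z)$.*

**Proof.** Suppose $V_{n-1}\in\mathcal G$. Since $Q$ is stochastically increasing, $G_n\in\mathcal G$. By monotonicity and continuity on $(0,\infty)$, the maximum defining $W_n$ equals the supremum over $0<x<y$. The maximand is supermodular on the lattice $\{(x,y,z):0<x<y\}$, so $W_n$ is supermodular by Topkis's theorem.

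Now take the saving rate as the control:

$$W_n(e^\xi,z)=\sup_{0<s<1}\{u((1-s)e^\xi)+G_n(se^\xi,z)\}.$$

As $R\le1$, the function $u(e^\xi)$ is convex. Each maximand is therefore nondecreasing and convex in $\xi$, and so $W_n\in\mathcal G$. With $y=f(k,z)$, the chain rule for right derivatives gives

$$kV_{n,k}^+(k,z)=yW_{n,y}^+(y,z)\cdot\frac{kf_k^+(k,z)}{f(k,z)}.$$

Both factors are nonnegative and nondecreasing in $(k,z)$, so $V_n\in\mathcal G$. The class is closed under pointwise limits. Hence $V,G\in\mathcal G$.

Let $x$ and $x'$ be optimal at distinct states $(k,z)\le(k',z')$ with $k>0$, so that $y<y'$. Suppose $x>x'$. Strict concavity of $u$ and supermodularity of $G$ give

$$u(y-x')+u(y'-x)>u(y-x)+u(y'-x'),$$
$$G(x',z)+G(x,z')\ge G(x,z)+G(x',z').$$

The second inequality extends to $x'=0$ because $G(\cdot,z)$ is nondecreasing and upper semicontinuous. Exchanging the two choices is feasible and raises the sum of the two payoffs, a contradiction. ■

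For example, the theorem covers $f=e^z\max\{k^{1/4},k^{1/2}\}$, a choice between two techniques that is neither smooth nor concave. We next prove a converse.

**Theorem 3** *Let $u$ be CRRA and $f=e^zF(k)$. Assume $F$ is $C^2$ on $(0,\infty)$, with $F'>0>F''$, $F(0+)=F(0)=0$, $F(\infty)=F'(0+)=\infty$ and $F'(\infty)=0$. The following are equivalent.*

*(a) For every $\beta$, every finite $Z$ and every stochastically increasing $Q$, the policy $x(k,z)$ is nondecreasing in $z$.*

*(b) $\sigma\le1$, and $\lambda(k)=kF'(k)/F(k)$ is nondecreasing.*

**Proof.** Theorem 2 shows that (b) implies (a). Assume (a).

Fix $z_1<\dots<z_N$ and put $z_t=z_N$ for $t>N$. Let $G_t$ be the continuation value when the future shocks are $z_{t+1},z_{t+2},\dots$. Let $c_t(y)$ and $x_t(y)$ be the corresponding optimal choices from resources $y$, and put $\mu_t(y)=y\,c_t(y)^{-\sigma}$. The envelope and first order conditions are

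$$xG_t'(x)=\beta\lambda(x)\,\mu_{t+1}(e^{z_{t+1}}F(x)),\qquad \mu_t(y)=yG_t'(x_t(y)). \tag{4.1.1}$$

In particular, $x_t$ is an increasing bijection of $(0,\infty)$, and $c_t$ is increasing.

*Step 1: $\mu_0$ is nondecreasing.* Let $y^a<y^b$. Choose $z^a<z^b<z_1$ and $x$ with $e^{z^a}F(x)=y^a$ and $e^{z^b}F(x)=y^b$. Add two states $\zeta<\zeta'<z^a$. The deterministic transition

$$\zeta\mapsto z^a,\qquad \zeta'\mapsto z^b,\qquad z^a,z^b\mapsto z_1,\qquad z_t\mapsto z_{t+1}$$

is nondecreasing. The marginal continuation values of $x$ at $\zeta$ and $\zeta'$ are $\beta\lambda(x)\mu_0(y^a)/x$ and $\beta\lambda(x)\mu_0(y^b)/x$, wherever $\zeta$ and $\zeta'$ are placed.

Since $F$ is onto, there is a $k$ such that $x$ is optimal at $(k,\zeta)$. If $\mu_0(y^b)<\mu_0(y^a)$ and $\zeta'$ is close enough to $\zeta$, the objective at $(k,\zeta')$ has negative slope at $x$. Then $x(k,\zeta')<x$, contrary to (a).

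*Step 2: $\sigma\le1$, and the case $\sigma=1$.* As $\beta\to0$, the concave functions $G_t$ tend to zero on $(0,\infty)$, and so do their derivatives. Hence $\mu_t(y)\to y^{1-\sigma}$, and Step 1 gives $\sigma\le1$.

If $\sigma=1$, then (4.1.1) gives $\mu_0(y)-1=\beta\lambda(x)\mu_1(e^{z_1}F(x))$ at $x=x_0(y)$. Thus $\lambda(x)\mu_1(e^{z_1}F(x))$ is nondecreasing in $x$. Letting $\beta\to0$ shows that $\lambda$ is nondecreasing.

*Step 3: the case $\sigma<1$.* Put $\varphi(\xi)=\log F(e^\xi)$, and suppose $\varphi''(\xi^*)<0$ for some $\xi^*$. Strict concavity gives $a=\varphi'(\xi^*)\in(0,1)$. Choose $N$ with $a^N+\varphi''(\xi^*)/a<0$. Given $\xi_0$, let $\xi_t=z_t+\varphi(\xi_{t-1})$ for $1\le t<N$, and define

$$\chi(\xi_0)=\sum_{t=0}^{N-1}\log\varphi'(\xi_t)+\varphi(\xi_{N-1}).$$

If $z_1,\dots,z_{N-1}$ all equal $\xi^*-\varphi(\xi^*)$, then $\chi'(\xi^*)\le\varphi''(\xi^*)/a+a^N<0$. By continuity, we can fix strictly increasing $z_1,\dots,z_{N-1}$ and points $\xi<\xi'$ with $\chi(\xi')<\chi(\xi)$.

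Fix $\beta$ and let $z_N\to\infty$. Since $\mu_N(y)\ge y^{1-\sigma}$, we have $G_{N-1}'\to\infty$ pointwise. Whenever $G_t'\to\infty$ pointwise, $\mu_t\to\infty$ pointwise and $x_t(y)\to y$. The latter convergence is locally uniform, by monotonicity. By (4.1.1) and backward induction, these limits hold for all $t<N$.

Along the optimal path $(y_t,x_t)$ from $y_0=e^{\xi_0}$, it follows that $\log x_t\to\xi_t$ and $y_t/x_t\to1$ for $t<N$. Moreover,

$$\mu_0(y_0)=\mu_N(y_N)\prod_{t=0}^{N-1}\beta\lambda(x_t)\frac{y_t}{x_t}.$$

Since $\mu_N(y)/y$ is decreasing, we obtain

$$\limsup_{z_N\to\infty}\frac{\mu_0(e^{\xi'})}{\mu_0(e^\xi)}\le e^{\chi(\xi')-\chi(\xi)}<1.$$

This contradicts Step 1. ■

In Step 1, a very small shock today announces a much larger one tomorrow. We now rule this out.

## 4.2 The Critical Investment Share

*Assumption 3: $f(k,z)=e^zk^\alpha+(1-\delta)k$, with $0<\alpha<1$ and $0<\delta\le1$. The set $Z$ is a compact interval, and $z'=g(z,\varepsilon)\in Z$ with $\varepsilon$ iid in a compact set. The functions $g$ and $g_z$ are continuous, and $0\le g_z\le\rho$ for some $\rho\in(0,1)$.*

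Assumption 3 implies Assumption 2. Write $Y=e^zk^\alpha$ for output and $I=x-(1-\delta)k=Y-c$ for gross investment.

For $\lambda\in[\alpha,1]$ and $r\ge0$, put $\tau_\lambda(r)=\lambda r+\alpha(1-\lambda)/\lambda$, and let

$$T(r)=\min_{\alpha\le\lambda\le1}\tau_\lambda(r)=\begin{cases}r,& r\le\alpha,\\ 2\sqrt{\alpha r}-\alpha,&\alpha\le r\le1/\alpha,\\ \alpha r+1-\alpha,& r\ge1/\alpha.\end{cases}$$

Let $\hat\sigma=\max\{\sigma,1\}$. Starting from $r_0=\hat\sigma$ and $M_0=0$, define

$$r_N=T(r_{N-1}),\qquad M_N=\rho M_{N-1}+\frac{r_{N-1}-r_N}{1-\alpha},\qquad M=\max_N M_N. \tag{4.2.1}$$

Since $r_N\downarrow\alpha$, we have $M_N\to0$. The maximum is therefore attained, and $0<M\le(\hat\sigma-\alpha)/(1-\alpha)$.

The constant $M$ will bound the rate at which productivity can lower the marginal value of capital. To show this, consider the affine maps

$$A_\lambda(r,m)=\Big(\tau_\lambda(r),\ \rho m+\frac{r-\tau_\lambda(r)}{1-\alpha}\Big).$$

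Let $\mathcal C$ be the closed convex hull of all points $A_{\lambda_1}\cdots A_{\lambda_N}(r,0)$ with $N\ge0$, $\lambda_i\in[\alpha,1]$ and $0\le r\le\hat\sigma$. Each $A_\lambda$ maps $\mathcal C$ into itself. Define $\mathcal C_1\subset\mathcal C$ in the same way, using only $\lambda=\alpha$.

**Lemma 4** *The set $\mathcal C$ is bounded and lies in $[0,\hat\sigma]\times\mathbf R$. The maximum of $m$ is $M$ on $\mathcal C$, and $(\hat\sigma-1)H$ on $\mathcal C_1$. For $\sigma\ge1$, the ratio $M/\sigma$ is nondecreasing in $\sigma$, with limit $H$.*

**Proof.** The function $\lambda\mapsto\tau_\lambda(r)$ is convex, with endpoint values $\alpha r+1-\alpha$ and $r$. Hence $\tau_\lambda$ maps $[0,\hat\sigma]$ into itself.

Since $T$ is concave and strictly increasing, $S=T^{-1}$ is convex and increasing. Also $S(r)\ge r$ and $S(0)=0$. Writing $S^j$ for the iterates of $S$, define

$$\Psi(r)=(1-\rho)\sum_{j\ge1}\rho^{j-1}\min\{S^j(r),\hat\sigma\}.$$

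This function is nondecreasing, satisfies $r\le\Psi(r)\le\hat\sigma$ on $[0,\hat\sigma]$, and obeys

$$\Psi(r)=(1-\rho)\min\{S(r),\hat\sigma\}+\rho\Psi(S(r)). \tag{4.2.2}$$

Put $q=r+(1-\alpha)m$. If $(r',m')=A_\lambda(r,m)$ and $0\le r\le\hat\sigma$, then

$$q'=(1-\rho)r+\rho q,\qquad r\le\min\{S(r'),\hat\sigma\}.$$

By (4.2.2), the inequalities $0\le q\le\Psi(r)$ are preserved. They hold at all the points generating $\mathcal C$, so $\mathcal C$ is bounded.

The points $(r_N,M_N)$ are among these generators, and for them $q=\Psi(r)$, again by (4.2.2). On $[r_N,r_{N-1}]$, each term of $\Psi$ is either constant or a positive multiple of the convex function $S^j$. So $\Psi(r)-r$ is convex on each such interval, and it vanishes on $[0,\alpha]$. Its maximum on $[0,\hat\sigma]$ is therefore $(1-\alpha)M$. This proves that the maximum of $m$ on $\mathcal C$ is $M$.

The second coordinate of $A_\alpha^N(r,0)$ is $(r-1)H_N$, which gives the maximum on $\mathcal C_1$.

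Finally, for $\sigma\ge1$,

$$(1-\alpha)\frac M\sigma=\max_{0\le t\le1}\Big[(1-\rho)\sum_{j\ge1}\rho^{j-1}\min\Big\{\frac{S^j(t\sigma)}{\sigma},1\Big\}-t\Big].$$

By convexity, $S^j(t\sigma)/\sigma$ is nondecreasing in $\sigma$, and its limit is $t\alpha^{-j}$. The limiting bracket is affine between consecutive points $t=\alpha^N$, where it equals $(1-\alpha)H_N$, with $H_0=0$. ■

For a function $v(k,z)$ whose derivative $v_k$ is positive and $C^1$, write

$$r[v]=-\frac{kv_{kk}}{v_k},\qquad m[v]=-\frac{v_{kz}}{v_k}.$$

The next lemma is a second order envelope theorem for this pair.

**Lemma 5** *Under Assumption 3, for $n\ge2$, the maximizer $x_n(k,z)$ defining $V_n$ is interior and $C^1$ for $k>0$. At $x=x_n$ and $c=f-x_n$,*

$$\frac{\partial x_n}{\partial z}=\omega\Big(Y-\frac{c}{R(c)}\,m[G_n]\Big),\qquad \omega=\frac{R(c)/c}{R(c)/c+r[G_n]/x}\in(0,1). \tag{4.2.3}$$

*Moreover, $(r[G_n],\,m[G_n]/\rho)\in\mathcal C$ everywhere. If $\delta=1$, this pair lies in $\mathcal C_1$.*

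**Proof.** We follow the three parts of a Bellman step.

*Production.* Let $v(k,z)=W(f(k,z),z)$, and let $\lambda=kf_k/f\in[\alpha,1)$. Then

$$\frac{f_z}{f}=\frac{1-\lambda}{1-\alpha},\qquad -\frac{kf_{kk}}{f_k}=\frac{\alpha(1-\lambda)}{\lambda},\qquad \frac{f_{kz}}{f_k}=\frac{\alpha(1-\lambda)}{(1-\alpha)\lambda}.$$

Logarithmic differentiation of $v_k=W_yf_k$ gives

$$(r[v],m[v])=A_\lambda\big(r[W],\,m[W]/\rho\big). \tag{4.2.4}$$

The same calculation applies to $f=ae^zk^\alpha+dk$ for any $a>0$ and $d\ge0$.

*Expectation.* Suppose that $V_{n-1,k}$ is positive and $C^1$, that $r[V_{n-1}]>0$, and that $(r[V_{n-1}],m[V_{n-1}])\in\mathcal C$. Let $E^*$ be expectation over $\varepsilon$, reweighted in proportion to $V_{n-1,k}(x,g(z,\varepsilon))$. Differentiating under the integral,

$$\big(r[G_n],\,m[G_n]/\rho\big)=E^*\big(r[V_{n-1}],\ (g_z/\rho)\,m[V_{n-1}]\big).$$

If $(r,m)\in\mathcal C$, then $(r,0)\in\mathcal C$. Since $0\le g_z/\rho\le1$, the integrand lies in $\mathcal C$, and so does its mean. Also $r[G_n]>0$.

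*Maximization.* We have $u'(0+)=\infty$. The envelope formula gives $V_{n-1,k}\ge u'(f)f_k$, so $G_{n,x}(0+,z)=\infty$. The maximizer is therefore interior, and

$$W_{n,y}=u'(c)=G_{n,x}(x,z).$$

By the implicit function theorem it is $C^1$, with

$$R\,\frac{dc}{c}=r[G_n]\frac{dx}{x}+m[G_n]\,dz,\qquad dc+dx=dy.$$

Solving gives $dx=\omega\,(dy-(c/R)\,m[G_n]\,dz)$. This is (4.2.3), because $f_z=Y$. Substituting into $-d\log W_{n,y}=R\,dc/c$ gives

$$\big(r[W_n],\,m[W_n]/\rho\big)=(1-\omega)\,(R(c),0)+\omega\,\big(r[G_n],\,m[G_n]/\rho\big)\in\mathcal C.$$

By (4.2.4), $V_n$ has the properties assumed of $V_{n-1}$. The induction starts from $W_1=u$, whose pair is $(R,0)$. If $\delta=1$, then $\lambda=\alpha$ always, and the same argument applies to $\mathcal C_1$. ■

The discount factor, the depreciation rate and the law of $\varepsilon$ affect only which averages and which maps $A_\lambda$ occur. This is why they are absent from the following condition.

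**Theorem 6** *Under Assumption 3, fix $k>0$. Optimal investment is strictly increasing in $z$ on every interval on which optimal consumption satisfies*

$$\rho M\,c<R(c)\,Y.$$

*If $\delta=1$, the constant $M$ may be replaced by $(\hat\sigma-1)H$.*

**Proof.** The concave objectives defining $x_n$ converge pointwise on $(0,f(k,z))$ to the strictly concave objective in (3.0.1), whose maximizer is interior. Hence $x_n(k,z)\to x(k,z)$.

By (4.2.3), the boundedness of $\mathcal C$ and $R\ge\sigma_0$, the functions $x_n(k,\cdot)$ have a common Lipschitz constant. The convergence is therefore uniform on $Z$.

Lemmas 4 and 5 give $m[G_n]\le\rho M$ and $r[G_n]\le\hat\sigma$. Take a compact interval on which the stated inequality holds. For large $n$, both factors in (4.2.3) are bounded below on that interval by a positive constant independent of $n$. Integrate in $z$ and let $n\to\infty$. For $\delta=1$, use $\mathcal C_1$ in place of $\mathcal C$. ■

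**Corollary 7** *Let $u$ be CRRA, let Assumption 3 hold, and put*

$$s^*=1-\frac{\sigma}{\rho M}.$$

*(i) Investment is strictly increasing in $z$ on every interval on which $I/Y>s^*$.*

*(ii) If $s^*\le0$, then $\max\{I(k,z),0\}$ is nondecreasing in $z$ on all of $Z$. This is the case whenever $\rho\le\sigma\le1$, and in particular for logarithmic utility.*

*(iii) For $\sigma\ge1$, we have $s^*\le\alpha(\sigma-1)/(\sigma-\alpha)<\alpha$. On this range $s^*$ is nondecreasing in $\sigma$, with limit $1-1/(\rho H)$.*

**Proof.** Part (i) restates Theorem 6. If $s^*\le0$, the continuous function $I(k,\cdot)$ increases on each interval where it is positive, so it cannot return to zero. This gives the first claim in (ii). The remaining claims follow from $M\le(\hat\sigma-\alpha)/(1-\alpha)$ and Lemma 4. ■

These results do not rest on supermodularity. For CRRA utility with $\sigma>1$ and $\delta=1$, the recursion in Lemma 5 gives $r[W_n]>1$ and $m[V_n]>0$. Every $V_n$ with $n\ge1$ is then strictly submodular.

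## 4.3 Sharpness

In this subsection $u(c)=c^{1-\sigma}/(1-\sigma)$ with $\sigma>1$, and $z'=\rho z+\varepsilon$. We fix $\alpha,\rho,\beta\in(0,1)$. The space $Z$ is any sufficiently large compact interval; the policy does not depend on this choice.

To approach the bound $M$, one particular sequence of capital elasticities must determine the marginal value of capital. We first isolate what is needed.

Fix $s\in(0,1)$ and $\lambda_1,\dots,\lambda_N\in[\alpha,1)$. Let $m_*$ be the second coordinate of $A_{\lambda_1}\cdots A_{\lambda_N}(\sigma,0)$, and suppose

$$(1-s)\rho m_*>\sigma. \tag{4.3.1}$$

Put $w_t=(1-\lambda_t)/(1-\alpha)$, and define

$$\kappa_0=\kappa,\qquad \kappa_t=w_te^{\rho^tb}\kappa_{t-1}^\alpha+(1-w_t)\kappa_{t-1},\qquad \Phi(\kappa,b)=u(\kappa_N).$$

The function $\Phi$ is increasing and strictly concave in $\kappa$. At $(1,0)$ all the $\kappa_t$ equal one, and step $t$ has capital elasticity $\lambda_t$. Applying (4.2.4) $N$ times gives $m[\Phi](1,0)=\rho m_*$. Let

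$$B=\frac{u'(1/s-1)}{\Phi_\kappa(1,0)}>0.$$

Now consider economies indexed by $\Lambda$, each with a depreciation rate $\delta$, a finitely supported innovation law and a reference shock $z^0$. Let $\bar y_t$ be resources at date $t$ if nothing is consumed:

$$z_0=z^0+b,\qquad \bar y_0=\kappa,\qquad \bar y_t=f(\bar y_{t-1},z_t).$$

**Lemma 8** *Suppose there are events $\mathcal E$, determined by $\varepsilon_1,\dots,\varepsilon_N$, such that as $\Lambda\to\infty$, locally uniformly in $(\kappa,b)\in(0,\infty)\times\mathbf R$:*

*(a) $\beta^NE[u(\bar y_N);\mathcal E]\to B\Phi(\kappa,b)$;*

*(b) $E[\bar y_N^{1-\sigma};\mathcal E^c]+\sum_{t\ge1,\,t\ne N}\tilde\beta^{\,t}E[\bar y_t^{1-\sigma}]\to0$ for every $\tilde\beta\in(0,1)$;*

*(c) $(1-\delta)e^{-z^0/\alpha}\to0$.*

*Let $U$ be a neighborhood of $s$. For large $\Lambda$, there are $k>0$ and $z_-<z_+$ such that $I/Y\in U$ on $\{k\}\times[z_-,z_+]$ and $I(k,z_+)<I(k,z_-)$.*

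**Proof.** We first show that

$$G(\kappa,z^0+b)\to B\Phi(\kappa,b)\quad\text{locally uniformly.} \tag{4.3.2}$$

The left side is the supremum of $\sum_{t\ge1}\beta^tEu(c_t)$ over plans that start with capital $\kappa$ at date 1. Since $u<0$ and $c_t\le\bar y_t$, the upper bound follows from (a).

For the lower bound, consume a small fraction $\gamma$ of resources at every date, except that the fraction is $1-\gamma$ at date $N$ on $\mathcal E$. Concavity gives $f(ak,z)\ge af(k,z)$ for $0\le a\le1$. Hence $c_N\ge(1-\gamma)^N\bar y_N$ on $\mathcal E$, and $c_t\ge\gamma^2(1-\gamma)^t\bar y_t$ elsewhere. For small $\gamma$, we have $\tilde\beta=\beta(1-\gamma)^{1-\sigma}<1$. By (a) and (b), this plan is worth at least

$$(1-\gamma)^{N(1-\sigma)}B\Phi(\kappa,b)-o(1).$$

Letting $\gamma\to0$ proves (4.3.2).

Choose $k$ with $e^{z^0}k^\alpha=1/s$. By (c), $(1-\delta)k\to0$. The objective at $(k,z^0+b)$ therefore converges, locally uniformly on $\{0<x<e^b/s\}$, to

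$$u(e^b/s-x)+B\Phi(x,b).$$

Its maximizer $x_\infty(b)$ is smooth near $b=0$, and $x_\infty(0)=1$ by the choice of $B$. The calculation giving (4.2.3), together with (4.3.1), shows that

$$x_\infty'(0)=\frac\omega s\Big(1-\frac{(1-s)\rho m_*}{\sigma}\Big)<0.$$

Take $b_0>0$ so small that $x_\infty(b_0)<1$ and the limiting share $se^{-b}x_\infty(b)$ lies in the interior of $U$ for $b\in[0,b_0]$. By concavity, the maximizers converge uniformly on $[0,b_0]$. Set $z_-=z^0$ and $z_+=z^0+b_0$. ■

Because innovations are iid, any draws that produce the desired history can also occur in other orders and at other dates. The next proof assigns probabilities that make all these other histories negligible.

**Theorem 9** *Let $u$ be CRRA with $\sigma>1$, let $\alpha,\rho,\beta\in(0,1)$, and suppose $0<s<s^*$. For every neighborhood $U$ of $s$, there are $\delta\in(0,1)$, a finitely supported law for the AR(1) innovation, $k>0$ and $z_-<z_+$ such that $I/Y\in U$ on $\{k\}\times[z_-,z_+]$ and*

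$$I(k,z_+)<I(k,z_-).$$

**Proof.** We have $(1-s)\rho M>\sigma$. By (4.2.1) and continuity, (4.3.1) holds for some $\lambda_1,\dots,\lambda_N\in(\alpha,1)$. Thus $0<w_t<1$. We verify the hypotheses of Lemma 8.

*Step 1: the target history.* Let $1-\delta=e^{-\Lambda}$ and $K_0=1$. For $1\le t\le N$, define $K_t$ and $z^t$ by

$$K_t=\frac{e^{-\Lambda}K_{t-1}}{1-w_t},\qquad e^{z^t}K_{t-1}^\alpha=w_tK_t.$$

If $z_t=z^t+\rho^tb$ for all $t\le N$, then $\bar y_t=K_t\kappa_t$ for all $t\le N$. Also $z^t=-\Lambda\ell_t+O(1)$, where $\ell_t=\alpha+(1-\alpha)t$ for $t\ge1$.

Put $z^0=-\Lambda\ell_0$, with $\ell_0$ to be chosen, and let $\theta_t=\ell_t-\rho\ell_{t-1}$ for $t\ge1$. For $t\ge2$, $\theta_t$ is the value of the strictly increasing function

$$\theta(t)=1-\rho\alpha+(1-\rho)(1-\alpha)(t-1).$$

Let $\bar\theta=\theta(N+\frac12)$, and choose $\ell_0$ so that

$$\theta_1=1-\rho\ell_0=\bar\theta+\sum_{t=2}^N(\bar\theta-\theta_t).$$

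Then $\theta_1,\dots,\theta_N$ are distinct, and for $t\ge1$,

$$\sum_{j=1}^t(\bar\theta-\theta_j)\le0,\quad\text{with equality exactly when }t=N. \tag{4.3.3}$$

Since $\theta_1>\theta(1)$, we have $\ell_0<\alpha$. This gives (c).

*Step 2: the innovation law.* There are $N$ bad draws and one good draw. Bad draw $i$ has value and probability

$$\varepsilon^i=z^i-\rho z^{i-1}=-\Lambda\theta_i+O(1),\qquad p_i=\pi\exp\big(-\Lambda[\sigma-1-\eta(\bar\theta-\theta_i)]\big).$$

The good draw has value $D\Lambda$ and the remaining probability. The positive constants $\pi,\eta,D$ will not depend on $\Lambda$. We require $\eta$ to be so small that $p=\sum_ip_i=O(e^{-\Lambda(\sigma-1)/2})$.

Let $\mathcal E=\{\varepsilon_t=\varepsilon^t\text{ for all }t\le N\}$. By (4.3.3), its probability is $\pi^Ne^{-\Lambda N(\sigma-1)}$. Hence

$$\beta^NE[u(\bar y_N);\mathcal E]=(\beta\pi)^N\prod_{t=1}^N(1-w_t)^{\sigma-1}\,\Phi(\kappa,b).$$

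Choose $\pi$ so that the coefficient equals $B$. This gives (a).

*Step 3: all other histories.* Let $(\kappa,b)$ range over a compact set. Since $\log\bar y_t\ge z_t+\alpha\log\bar y_{t-1}$, there is a constant $C$ such that, for large $\Lambda$,

$$z_t\ge-C\Lambda,\qquad \log\bar y_t\ge-C\Lambda$$

at all dates and on all histories. It can be chosen independently of $\eta$, $D$ and the compact set, and so that the bounds remain true if good draws are replaced by zero. Fix an integer $L>2C$, and choose $D$ with $\rho^LD>2C$. We divide the histories in (b) into three classes.

First, histories with at least $L$ bad draws contribute at most a constant times

$$e^{(\sigma-1)C\Lambda}\,p^L\sum_t\tilde\beta^{\,t}\binom tL,$$

which tends to zero.

Second, suppose a history of length $t$ has fewer than $L$ bad draws and at least one good draw. Its last good draw is followed by fewer than $L$ draws. So $z_t\ge(\rho^LD-C)\Lambda$, and $\log\bar y_t\ge(\rho^LD-2C)\Lambda$. The total contribution of these histories also tends to zero.

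There remain finitely many histories $(\varepsilon^{i_1},\dots,\varepsilon^{i_t})$ with $t<L$. For such a history, set $\ell_0'=\ell_0$, $a_0=0$, and

$$\ell_j'=\rho\ell_{j-1}'+\theta_{i_j},\qquad a_j=\min\{\ell_j'+\alpha a_{j-1},\ 1+a_{j-1}\}.$$

Then $\log\bar y_j=-\Lambda a_j+O(1)$ and $a_j\le j$. The history contributes $O(e^{\Lambda\Gamma})$, where

$$\Gamma=-(\sigma-1)(t-a_t)+\eta\sum_{j=1}^t(\bar\theta-\theta_{i_j}).$$

The numbers $a_t$ do not depend on $\eta$. Choose $\eta$ so small that $\Gamma<0$ for each of these histories with $a_t<t$.

If $a_t=t$, then $a_j=j$ for every $j\le t$. This forces $\Delta_j=\ell_j'-\ell_j\ge0$. Since $\Delta_0=0$ and $\theta_{i_j}-\theta_j=\Delta_j-\rho\Delta_{j-1}$,

$$\frac\Gamma\eta=\sum_{j=1}^t(\bar\theta-\theta_j)-\Delta_t-(1-\rho)\sum_{j<t}\Delta_j\le0.$$

By (4.3.3), equality requires $t=N$ and $\Delta_j=0$ for all $j$. Then $i_j=j$ for all $j$, which is the target history. Every other history has $\Gamma<0$, and (b) follows. ■

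## 4.4 Full Depreciation

With $\delta=1$ investment is always positive, and we obtain an exact condition for global monotonicity.

**Theorem 10** *Let $u$ be CRRA, $f=e^zk^\alpha$ and $z'=\rho z+\varepsilon$, with $\alpha,\rho,\beta\in(0,1)$ fixed. Optimal investment is nondecreasing in $z$ at all states, for every bounded iid innovation law, if and only if*

$$\rho H(\sigma-1)\le\sigma.$$

*If the inequality fails, a two-point law gives a counterexample.*

**Proof.** Sufficiency follows from Theorem 6, since $c<Y$.

Suppose $\rho H(\sigma-1)>\sigma$, so that $\sigma>1$. We have $H_{j+1}-H_j=\alpha^j-(1-\rho)H_j$, and $H_j/\alpha^j$ is strictly increasing. The sequence $H_j$ therefore has either one maximizer or two consecutive ones. Let $\nu\in\{1,2\}$ be their number, and let $N$ be the largest. Take $\lambda_1=\dots=\lambda_N=\alpha$. Then $m_*=(\sigma-1)H$, so (4.3.1) holds for small $s$, and

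$$\Phi(\kappa,b)=u(\kappa^{\alpha^N}e^{\rho Hb}).$$

Choose $a>0$ so small that $J=H-a(1-\alpha^N)/\nu$ exceeds the largest nonmaximal $H_j$. This is possible because $H_j\to0$. Let $z^0=(1-\alpha)a\Lambda$. Let $\varepsilon=(1-\rho)z^0-\Lambda$ with probability $p=\pi e^{-(\sigma-1)J\Lambda}$, and $\varepsilon=(1-\rho)z^0$ otherwise.

Since $\log\bar y_t$ is affine in the innovations, independence gives

$$E[\bar y_t^{1-\sigma}]=(\kappa^{\alpha^t}e^{\rho H_tb})^{1-\sigma}\,e^{-(\sigma-1)a(1-\alpha^t)\Lambda}\prod_{j=1}^t\big(1-p+\pi e^{(\sigma-1)(H_j-J)\Lambda}\big).$$

The factors with $H_j<H$ tend to one, uniformly in $j$. If $\nu_t$ is the number of maximizers $j\le t$, the remaining power of $e^\Lambda$ is

$$(\sigma-1)\,a\Big[\frac{\nu_t}{\nu}(1-\alpha^N)-(1-\alpha^t)\Big].$$

This is zero for $t=N$, and bounded above by a negative constant for $t\ne N$. When $\nu=2$ and $t=N-1$, we use $1-\alpha^N<2(1-\alpha^{N-1})$.

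Let $\mathcal E$ be the sure event, and choose $\pi$ with $\beta^N\pi^\nu=B$. Then (a) holds. So does (b), because $\tilde\beta^{\,t}$ absorbs the factor $(1+o(1))^t$. Condition (c) is trivial, and Lemma 8 applies. ■

Three limits of these results should be kept in mind. Theorem 9 uses rare disasters and depreciation close to one, so a lower threshold may be valid for a given $\delta$ or a narrower class of innovations. We do not claim that $s^*$ is sharp for $\sigma\le1$. Finally, shocks are bounded throughout, although none of the thresholds depends on the bound.

# 5 Applications

## 5.1 A Standard Calibration

The function $r-T(r)$ is nondecreasing, so the decrements $r_{N-1}-r_N$ are nonincreasing. Once $M_N$ starts to fall it therefore keeps falling, and (4.2.1) can be stopped at that point. For $\alpha=0.36$ and $\rho=0.95$, we find $H=H_3=1.3741$ and the following rounded values.

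| $\sigma$ | 1 | 2 | 3 | 5 | 10 | $\to\infty$ |
|---|---|---|---|---|---|---|
| $M$ | 0.582 | 1.768 | 3.029 | 5.651 | 12.388 | $\sim H\sigma$ |
| $s^*$ | −0.808 | −0.191 | −0.043 | 0.069 | 0.150 | 0.234 |

By Corollary 7, if $0.56\le\sigma\le3$, gross investment rises with productivity wherever it is positive. For every $\sigma\ge1$, it rises wherever it is at least 23.4 percent of output. For comparison, the deterministic steady state share with $\beta=0.99$ and $\delta=0.025$ is 25.6 percent.

With full depreciation, Theorem 10 gives global monotonicity for all bounded innovation laws exactly when $\sigma\le\rho H/(\rho H-1)\approx4.27$.

## 5.2 Monotone State Dynamics

If the policy is nondecreasing in $(k,z)$ and $Q$ is stochastically increasing, the Markov process $(k_t,z_t)$ is stochastically increasing. This is the order hypothesis in the stability theory of Hopenhayn and Prescott [11]; their mixing condition must be checked separately.

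Theorem 2 supplies this hypothesis for a class of nonsmooth, nonconcave technologies. Theorem 10 supplies it in the Brock–Mirman model for a range of risk aversion above one, since monotonicity in $k$ follows from the exchange argument in Theorem 2 with $z=z'$. Neither result uses the curvature condition (1.0.1).

# 6 APPENDIX: Mathematical Terminology

A transition function $Q$ is *Feller* if $z\mapsto\int h(z')Q(z,dz')$ is continuous for each bounded continuous $h$. It is *stochastically increasing* if this map is nondecreasing for each bounded, measurable, nondecreasing $h$.

Give $\mathbf R^d$ the coordinatewise order. A real function $v$ on a sublattice is *supermodular* if

$$v(a\vee b)+v(a\wedge b)\ge v(a)+v(b)$$

for all $a,b$, and *submodular* if $-v$ is supermodular.

We use Topkis's theorem in the following form ([20], Theorem 2.7.6). Let $v(x,t)$ be supermodular on a sublattice of a product of lattices, and suppose its supremum over each nonempty section is finite. Then $t\mapsto\sup_xv(x,t)$ is supermodular on the projection of that sublattice.
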